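# CNF-XOR and DNF-XOR Formulas with Exactly $k$ Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reductions from weighted to unweighted model counting need small formulas with a prescribed number $k$ of satisfying assignments. Chandran, Gajjala and Meel showed that a monotone DNF with $O(\sqrt{\log k}\log\log k)$ terms always suffices. Their formulas use neither negations nor the XOR constraints that many model counters support. This suggests a question: *How many terms or clauses can be saved if negations are allowed and XOR constraints are free?*

We answer it up to a constant factor. If a DNF or CNF with $t\ge2$ terms or clauses has exactly $k\ge 1$ solutions satisfying some system of XOR constraints, then a monotone DNF with $O(t^2/\log t)$ terms has exactly $k$ solutions. For some $k$, every ordinary DNF or CNF needs $\Omega(t^2/\log t)$. We also show that with free XOR constraints, $(4+o(1))\log\log k$ clauses suffice for every $k$, which is optimal in order for almost all $k$. Finally, we determine the minimum size for each individual $k$, up to a quadratic, from its binary digits.

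## 1 Introduction

A weighted model counting instance can be made unweighted by replacing each weight with a formula that has a suitable number of satisfying assignments [1]. With this application in mind, Chandran, Gajjala and Meel [2] studied two parameters of a positive integer $k$. The first, $\beta(k)$, is the least number of terms or clauses in a DNF or CNF with exactly $k$ solutions. The second, $\alpha(k)$, is the least number of terms in a *monotone* DNF with exactly $k$ solutions. Writing $bl(k)$ for the number of blocks of ones in the binary expansion of $k$, their bounds for $k\geq3$ are

$$\log(bl(k)+1)\le\beta(k)\le\alpha(k)\le\min\{20\sqrt{\log k}\log\log k,\ bl(k)+1\}.$$

These bounds allow $\alpha(k)$ to be exponential in $\beta(k)$. Moreover, the lower bound uses only the fact that a conjunction of terms has either no solutions or a power of two of them. This remains true in the presence of XOR constraints, which hashing-based counters handle separately from ordinary clauses [4, 9]. We therefore introduce a third parameter.

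**Definition 1.1.** Let $\beta^\oplus(k)$ be the least $t\ge1$ such that some formula $F\wedge X$ has exactly $k$ solutions, where $F$ is a DNF with $t$ terms or a CNF with $t$ clauses, and $X$ is a system of linear equations over $\mathbb F_2$. The equations and the variables are not counted.

Clearly $\beta^\oplus(k)\le\beta(k)\le\alpha(k)$. Our main result determines how far apart the two ends of this chain can be.

**Theorem 1.2 (Main Result).** *There are absolute constants $c,C>0$ such that for every integer $t\ge2$,*

$$\frac{c\,t^2}{\log t}\ \le\ \max_{\beta^\oplus(k)\le t}\beta(k)\ \le\ \max_{\beta^\oplus(k)\le t}\alpha(k)\ \le\ \frac{C\,t^2}{\log t}.$$

In particular, $\alpha(k)=O(\beta(k)^2/\log(2\beta(k)))$ for every $k$. To our knowledge, this is the first polynomial relation between the two parameters of [2]. We prove tightness only when XOR constraints are allowed. It comes from the following construction.

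**Theorem 1.3.** *For $k\ge16$,*

$$\beta^\oplus(k)\le4\log\log k+O(\log\log\log k),$$

*and the formula $F$ can be chosen to be either a DNF or a CNF.*

Almost all $k$ have $\Omega(\log k)$ blocks, and hence $\beta^\oplus(k)\ge\log\log k-O(1)$. So the lower bound of [2] has the right order for almost all $k$ once XOR constraints are free.

Our methods also show which individual numbers have small formulas. The block count alone does not decide this, because the positions of the blocks matter.

**Definition 1.4.** Let $k$ have $n$ binary digits and $b$ blocks. Writing each block as a difference of two powers of two gives

$$k=2^{e_0}-2^{e_1}+\dots-2^{e_{2b-1}},\qquad n=e_0>e_1>\dots>e_{2b-1}\ge0.$$

The *scale count* $s(k)$ is the number of distinct values of $\lfloor\log(n-e_i)\rfloor$ for $i\ge1$.

**Theorem 1.5.** *There are absolute constants $c,C>0$ such that for every $k\ge1$,*

$$c\,\big(s(k)+\log bl(k)\big)\le\beta^\oplus(k)\le\beta(k)\le\alpha(k)\le C\,s(k)\log(2\,bl(k)).$$

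Thus all three parameters lie between $s(k)+\log bl(k)$ and its square, up to constants. It was conjectured in [2] that $\beta(k)$ is polynomial in $\log bl(k)$. Theorem 1.5 shows that this becomes true when $s(k)$ is added. The extra term is needed, since $\sum_{i=0}^{b-1}2^{2^b-2^i}$ has at most $b$ blocks and at least $b-1$ scales.

**Organization:** Section 2 restates the problem in terms of affine subspaces. Section 3 analyses their intersections and proves the lower bounds. Section 4 contains the constructions and completes the proofs of the three theorems. Section 5 lists open problems.

## 2 Connection to Unions of Affine Subspaces

### 2.1 Notation

Logarithms are to base $2$, implied constants are absolute, and $[p]=\{1,\dots,p\}$. A *flat* is an affine subspace of some $\mathbb F_2^N$. For indexed sets or subspaces $V_j$, we write $V_J=\bigcap_{j\in J}V_j$.

The ideal generated by a family $\mathcal S$ of sets is $\mathbf{ID}(\mathcal S)=\bigcup_{S\in\mathcal S}2^S$. The *weight* $\|m\|$ of an integer $m$ is the least number of summands $\pm2^e$, with $e\ge0$, whose sum is $m$. A *$(b,W)$-word* is an integer in $[0,2^W)$ with at most $b$ ones in binary.

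### 2.2 Combinatorial Background

We use the following results of [2, Theorem 2.4, Observation 3.4, Lemmas 4.2 and 4.4]. The number $\alpha(k)$ is the least size of a family $\mathcal S$ with $|\mathbf{ID}(\mathcal S)|=k$. For positive integers $k$ and $m$,

$$bl(k)\le\|k\|,\qquad\alpha(k)\le\|k\|+1,\qquad\alpha(k+m)\le\alpha(k)+\alpha(m)+1.\tag{1}$$

The last inequality is their splitting lemma, applied twice. Writing each block as a difference of two powers, the first inequality gives the following.

**Observation 2.1.** *If $|x|<2^{W-1}$ and $\|x\|\le b$, then $x$ is a difference of two $(b,W)$-words.*

Unions of flats are known as DNFs of parities. They were studied by Jukna [6] and by Cohen and Shinkar [3], who prescribe the Boolean function, whereas we prescribe only its number of solutions.

Several of our ingredients have precedents. Lemma 4.5 extends to many dimensions the two-dimensional grid of [2], which stores digits in pairwise intersections and then corrects the unwanted summands. It also uses the even/odd subset construction familiar from approximate inclusion–exclusion [7]. Controlling inclusion–exclusion exponents through the occurrence patterns of variables also appears in the reductions of [5]. The matrix products in Lemma 4.1 are the standard branching program for a truth table, as in Nisan [8].

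### 2.3 Connection between XOR Constraints and Flats

**Observation 2.2.** *We have $\beta^\oplus(k)\le t$ if and only if $k$ is the size of a union of at most $t$ flats (the DNF case), or of the complement of such a union (the CNF case).*

*Proof.* The solutions of $X$ form an affine space. Within it, the points satisfying a term, or falsifying a clause, form a flat or the empty set.

Conversely, suppose a flat is defined by affine equations $f_i(x)=0$. Add new variables $y_i$ with the XOR constraints $y_i=f_i(x)$. This does not change the number of solutions. The flat becomes the term $\bigwedge_i\neg y_i$, and its complement becomes the clause $\bigvee_i y_i$. ∎

**Lemma 2.3.** *If $\beta^\oplus(k)\le t$, there are linear subspaces $V_1,\dots,V_p$, with $p\le t+1$, and coefficients $c_J\in\{0,\pm1\}$ such that*

$$k=\sum_{\emptyset\ne J\subseteq[p]}c_J\,2^{\dim V_J},\qquad 2^{D-t}\le k\le t\,2^D,\qquad\text{where }D=\max_j\dim V_j.\tag{2}$$

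*If $\beta(k)\le t$, the $V_j$ can be taken to be coordinate subspaces. The $c_J$ are then determined by the kind of formula (DNF or CNF) and by which pairs of flats meet.*

*Proof.* Let the $V_j$ be the direction spaces of the nonempty flats. In the CNF case, add the whole space as $V_p$. A nonempty intersection of flats is a translate of the corresponding $V_J$, so inclusion–exclusion gives the expansion. In the CNF case only sets $J$ containing $p$ are used.

The bounds on $k$ are clear in the DNF case, as is the upper bound in the CNF case. For the remaining bound, take a point of the complement, and choose for each flat a defining equation that fails at this point. Over $\mathbb F_2$, the points where all the chosen equations fail form a flat of codimension at most $t$. This flat lies in the complement.

For an ordinary formula the flats are subcubes, and subcubes that meet pairwise have a common point. This gives the last assertion. ∎

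If $k$ has $n$ binary digits, (2) implies $|n-D|\le t$.

## 3 Proof of Lower Bounds

Fix an expansion (2), and call $w(J)=D-\dim V_J$ the *depth* of $J$. We first describe the possible depths. This description is also used for the upper bound in Theorem 1.2.

### 3.1 A Spanning Tree for the Depths

Give each edge $uv$ of the complete graph on $[p]$ the length $w(\{u,v\})$. Build a minimum spanning tree by repeatedly adding a shortest edge between two different components. Let $a_1\le\dots\le a_{p-1}$ be the lengths of its edges, let $\Gamma_i$ be the forest of its first $i$ edges, and put $\sigma_i=a_1+\dots+a_i$. For $i\ge p$, put $\Gamma_i=\Gamma_{p-1}$ and $\sigma_i=\infty$.

We call $J$ *$i$-connected* if it lies in one component of $\Gamma_i$. Let $J^{(i)}$ be the union of the components of $\Gamma_i$ that meet $J$.

**Lemma 3.1.** *Let $0\le i<p$ and $g\ge0$.*

*(a) Every nonempty $J$ satisfies $0\le w(J^{(i)})-w(J)\le\sigma_i$.*

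*(b) If $|J|\ge2$ and $J$ is $i$-connected, then $w(J)\le\sigma_i$. If $J$ is not $i$-connected, then $w(J)\ge a_{i+1}$.*

*(c) As $J$ ranges over the sets that are $(i+g)$-connected but not $i$-connected, $J^{(i)}$ takes at most $4^g$ values.*

*Proof.* If $u\in K$, then $V_K/(V_K\cap V_v)$ embeds in $V_u/(V_u\cap V_v)$. Hence

$$0\le w(K\cup\{v\})-w(K)\le w(\{u,v\}).$$

Growing $J$ to $J^{(i)}$ along edges of $\Gamma_i$ proves (a). Growing a component from one of its edges proves the first part of (b).

If $J$ is not $i$-connected, it contains two vertices in different components of $\Gamma_i$. The edge between them has length at least $a_{i+1}$, which proves the second part of (b).

In (c), each component of $\Gamma_i$ inside $J^{(i)}$ contains an endpoint of one of the next $g$ tree edges. There are at most $2g$ such components. ∎

### 3.2 Lower Bound Based on Scale Count

**Lemma 3.2.** *For every $k$, we have $s(k)+\log bl(k)=O(\beta^\oplus(k))$.*

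*Proof.* Let $t=\beta^\oplus(k)$. By (1) and (2), $bl(k)\le2^{t+1}$. It remains to bound $s(k)$.

Suppose $|J|\ge2$ and $w(J)>0$, and take the least $i$ with $w(J)\le\sigma_i$. By Lemma 3.1(b), $i<p$ and $J$ is not $(i-1)$-connected. Therefore $\sigma_i=\sigma_{i-1}+a_i\le2w(J)$. Including the singletons, every positive depth is thus within a factor $2$ of one of $2p$ fixed numbers.

Now let $e=e_i$ be an exponent from Definition 1.4. The digits of $k$ in positions $e$ and $e-1$ differ, where the digit in position $-1$ is $0$. Some exponent in (2) must lie in $[e-t-2,e]$. Otherwise $k=A+B$ with $2^{e+1}\mid A$ and $|B|\le2^{e-2}$, and these two digits would agree.

Since $|n-D|\le t$, the number $n-e$ is within $2t+2$ of some depth. So either $n-e<4t+4$, or $n-e$ is within a factor $4$ of one of the $2p$ fixed numbers. This allows only $O(t)$ values of $\lfloor\log(n-e)\rfloor$. ∎

### 3.3 Lower Bound without XOR Constraints

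A variable of an ordinary formula is described by the list of terms in which it occurs. This limits the information in the leading digits of $k$.

**Lemma 3.3.** *All but $o(2^n)$ of the integers $k$ with $n$ binary digits satisfy*

$$\beta(k)>t:=\left\lfloor\frac{\log^2n}{200\log\log n}\right\rfloor.$$

*Proof.* Let $n$ be large. Put $M=\lfloor\log n/(20\log\log n)\rfloor$ and $\ell_j=\lceil\sqrt n\rceil\,t^{4j}$ for $0\le j\le M$. Then $\ell_M\le2n^{0.9}$.

Suppose $\beta(k)\le t$. Take an expansion (2) in which $V_u$ is spanned by a set $S_u$ of coordinates. For some $j\in[M]$, the number $g$ of tree edges with length in $(\ell_{j-1},\ell_j]$ is at most $t/M\le\frac18\log n$. Let $i$ be the number of tree edges of length at most $\ell_{j-1}$.

Let $k'$ be the part of (2) coming from $(i+g)$-connected sets. All other sets have depth greater than $\ell_j$, so

$$|k-k'|\le2^{\,n+2t+1-\ell_j}.$$

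Call a coordinate *special* if it lies in $S_u\triangle S_v$ for an edge $uv$ of $\Gamma_i$. Since $|S_u\triangle S_v|\le2w(\{u,v\})$, there are at most $2t\ell_{j-1}$ special coordinates. Any other coordinate belongs to $S_J$ exactly when it belongs to $S_{J^{(i)}}$. Hence $k'$ is determined by the following data.

- The kind of formula, the pairs of flats that meet, the ordered tree, and $i$ and $g$. This takes $O(t^2)$ bits.
- For each special coordinate, the sets $S_u$ containing it. This takes $O(t^2\ell_{j-1})$ bits.
- For each possible value of $J^{(i)}$, the number of non-special coordinates in $S_{J^{(i)}}$. By Lemma 3.1(c) there are at most $p+4^g\le p+n^{1/4}$ values, so this takes $O(n^{1/4}\log n)$ bits.

The total is $O(\ell_j/t^2)$ bits. The number of possible $k$ is therefore at most

$$\sum_{j=1}^M2^{O(\ell_j/t^2)}\,2^{\,n+2t+3-\ell_j}\le M\,2^{\,n-\sqrt n/2}=o(2^n).\qquad∎$$

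## 4 Proof of Upper Bounds

### 4.1 Construction with XOR Constraints

Linear equations avoid the obstacle of Lemma 3.3, because they can store $n$ bits using $O(\sqrt n)$ variables. We first use this to control all but the leading digits of a count.

**Lemma 4.1.** *For $n\ge2$, every residue modulo $2^n$ is attained by the size of a union of at most $2\lceil\log n\rceil$ flats in a space of dimension at most $n+8\sqrt n$.*

*Proof.* Let $d=\lceil\log n\rceil$. Put $\omega_l=2^{l-1}$ for $l<d$, and $\omega_d=n-2^{d-1}$. These weights add up to $n-1$, and their subset sums cover $0,\dots,n-1$. So every $m\in[0,2^n)$ can be written as

$$m=\sum_{x\in\{0,1\}^d}\epsilon(x)\,2^{\omega\cdot x},\qquad\epsilon(x)\in\{0,1\}.$$

We express $\epsilon$ as a product of matrices over $\mathbb F_2$. Let $r_l=2^l$ for $0\le l\le\lfloor d/2\rfloor$, and $r_l=2^{d-l}$ for $\lfloor d/2\rfloor<l\le d$. Associate a vector of $\mathbb F_2^{r_l}$ with each prefix $x_1\cdots x_l$. For $l\le\lfloor d/2\rfloor$ it is the unit vector indexed by the prefix. For larger $l$ it is the truth table of $\epsilon(x_1,\dots,x_l,\cdot)$.

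Appending a bit $b$ to a prefix of length $l-1$ acts on these vectors by a linear map $A_{l,b}$. Indeed, on unit vectors any prescription extends linearly, and on truth tables the map selects half of the coordinates. Thus

$$A_{d,x_d}\cdots A_{1,x_1}=\epsilon(x),\qquad r_1+\dots+r_d\le5\sqrt n.$$

For each *level* $l\in[d]$, take variables $z_l,u_l\in\mathbb F_2$, $\ G_l\in\mathbb F_2^{\omega_l}$ and $y_l\in\mathbb F_2^{r_l}$. Let $y_0$ be the constant $1$. We work in the affine space

$$y_d+u_1+\dots+u_d=1.\tag{3}$$

Its dimension is at most $n+2\log n+5\sqrt n\le n+8\sqrt n$. For $l\in[d]$ and $b\in\{0,1\}$, let $F_{l,b}$ be defined within this space by

$$z_l=b,\qquad u_l=0,\qquad y_l=A_{l,b}\,y_{l-1},\qquad\text{and, if }b=0,\quad G_l=0.$$

The inclusion–exclusion formula for $\bigcup F_{l,b}$ involves three kinds of intersection.

- If both flats of some level are used, the intersection is empty.
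- Suppose at most one flat per level is used, and some level $l_0$ is unused. Then (3) merely determines $u_{l_0}$. Going through the levels in order, $y_l$ is determined if level $l$ is used and is free otherwise. The size of the intersection does not depend on $m$.
- Suppose the flats used are $F_{1,x_1},\dots,F_{d,x_d}$. All variables are determined except the $G_l$ with $x_l=1$, and (3) says that $\epsilon(x)=1$. The size is $\epsilon(x)2^{\omega\cdot x}$.

So the union has $K+(-1)^{d+1}m$ points, where $K$ depends only on $n$. As $m$ varies, this takes every residue modulo $2^n$. ∎

**Lemma 4.2.** *For $n\ge4$ and $1\le k\le2^{n-1}$, some union of at most $4\log n+O(\log\log n)$ flats in $\mathbb F_2^n$ has exactly $k$ points.*

*Proof.* Passing to a subspace, we may assume $k>2^{n-2}$. Put $h_0=n$ and $k_0=k$. We maintain that $2^{n-h_i}$ divides $k_i$.

While $h_i>400$, put $h_{i+1}=\lceil10\sqrt{h_i}\rceil$. Apply Lemma 4.1 to the residue of $k_i/2^{n-h_i}$ modulo $2^{h_i-h_{i+1}}$, and take the product of the result with $\mathbb F_2^{n-h_i}$. This gives a union $U_i$ of at most $2\lceil\log h_i\rceil$ flats, in a space of dimension at most

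$$n-h_{i+1}+8\sqrt{h_i}\le n-2\sqrt{h_i}.$$

The number $k_{i+1}=k_i-|U_i|$ is divisible by $2^{n-h_{i+1}}$, as required.

Since $\sum_{h>400}2^{-2\sqrt h}<1/4$, these spaces have fewer than $2^{n-2}$ points in total. Their sizes are powers of two, so they fit as disjoint subcubes into one half of $\mathbb F_2^n$. The final $k_i$ lies in $(0,2^{n-1}]$ and has at most $400$ ones in binary. We realize it by disjoint subcubes in the other half.

Finally, $\log h_{i+1}\le\frac12\log h_i+4$, so $\log h_i\le2^{-i}\log n+8$. There are therefore $O(\log\log n)$ rounds, and they use at most $4\log n+O(\log\log n)$ flats. ∎

*Proof of Theorem 1.3.* Let $k$ have $n$ digits. For a DNF, apply Lemma 4.2 to $k$ in $\mathbb F_2^{n+1}$. For a CNF, apply it to $2^n-k$ in $\mathbb F_2^n$ and take the complement. Observation 2.2 gives the formulas. ∎

### 4.2 Fundamental Operation: Sharing a Family

We now turn to monotone DNFs, that is, to ideals. For a nonempty family $\mathcal U$ and a set $Y$, let $\nu_{\mathcal U}(Y)$ be the number of subsets of $Y$ that are *not* in $\mathbf{ID}(\mathcal U)$. Once $\mathcal U$ has been paid for, each such number costs only one more set.

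**Lemma 4.3 (Sharing lemma).** *Let $\mathcal U$ be a nonempty family of subsets of $Z$. Let $Y_1,\dots,Y_r\subseteq Z$, and let $0\le e_j\le E$ be integers. Then some family of at most $|\mathcal U|+r+1$ sets generates an ideal of size*

$$2^{E+|Z|}+(2^r-1)\,2^E\,|\mathbf{ID}(\mathcal U)|+\sum_{j=1}^r2^{e_j}\,\nu_{\mathcal U}(Y_j).$$

*Proof.* Take a new set $H$ of size $E$, subsets $H_j\subseteq H$ of size $e_j$, and new elements $y_1,\dots,y_r$. Use the generators

$$Z\cup H,\qquad U\cup H\cup\{y_1,\dots,y_r\}\quad(U\in\mathcal U),\qquad Y_j\cup H_j\cup\{y_j\}\quad(j\in[r]).$$

The first summand counts the members containing no $y_j$. The second counts the other members whose intersection with $Z$ lies in $\mathbf{ID}(\mathcal U)$. Every remaining member contains exactly one $y_j$, and for each $j$ there are $2^{e_j}\nu_{\mathcal U}(Y_j)$ of them. ∎

**Definition 4.4.** Let $r\ge1$, $\ b,W\ge2$ and $E\ge0$ be integers. An *$(r,b,W,E)$-sum* is an integer $\sum_{j=1}^r\pm2^{e_j}m_j$, where $0\le e_j\le E$ and each $m_j$ is a $(b,W)$-word.

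The next lemma supplies one family that serves all words at once. We prove it in Section 4.5.

**Lemma 4.5 (Universal family).** *Let $2\le b\le W$. There is a family $\mathcal U$ of $O(\log b)$ subsets of a set $Z$ of size $O(W)$ with the following properties.*

*(a) The integer $|\mathbf{ID}(\mathcal U)|$ has weight $O(\log^5b)$.*

*(b) For every $(b,W)$-word $m$ and either choice of sign, there are $Y_1,\dots,Y_4\subseteq Z$ with*

$$\sum_{i=1}^4\nu_{\mathcal U}(Y_i)=\pm m+x,\qquad\|x\|=O(\log^5b).$$

**Lemma 4.6 (Window lemma).** *There is a positive integer $C_0$ with the following property. If $m$ is an $(r,b,W,E)$-sum and $N\ge E+C_0(W+r)$ is an integer, then $|m|<2^N$ and*

$$\alpha(2^N+m)\le C_0\big(\log b+r\,(\log\log4b)^5\big).$$

*Proof.* We may assume $b\le W$, since a word has at most $W$ ones. Take $\mathcal U$ from Lemma 4.5, and choose four sets for each of the $r$ signed words in $m$. Lemma 4.3 gives an ideal with $O(\log b+r)$ generators and size

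$$u=m+2^{E+|Z|}+(2^{4r}-1)\,2^E\,|\mathbf{ID}(\mathcal U)|+\sum_{j=1}^r2^{e_j}x_j.$$

Here $u-m$ is a sum of $r+3$ numbers $2^ex$ with $e\le E+4r$, $\ |x|\le2^{O(W)}$ and $\|x\|=O(\log^5b)$. By Observation 2.1, $m'=m-u$ is an $\big(O(r),\,O(\log^5b),\,O(W),\,E+4r\big)$-sum.

Apply the same step to $m'$. We obtain $m=u+u'+m''$, where $u'\ge1$, $\ \alpha(u')=O(\log b+r)$, and $m''$ is an

$$\big(O(r),\ O((\log\log4b)^5),\ O(W),\ E+O(r)\big)\text{-sum}.$$

If $C_0$ is large enough, both $|m|$ and $|m''|$ are less than $2^N$. Then $2^N+m''$ is positive and has weight $O(r(\log\log4b)^5)$. Applying (1) to $u+u'+(2^N+m'')$ finishes the proof. ∎

### 4.3 Proof of Theorem 1.2

*Lower bound.* Let $t$ be large and $n=2^{\lfloor t/5\rfloor}$. By Theorem 1.3, every $k$ with $n$ digits has $\beta^\oplus(k)\le t$. By Lemma 3.3, some such $k$ has $\beta(k)=\Omega(t^2/\log t)$. Bounded $t$ is covered by decreasing $c$.

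*Upper bound.* Suppose $\beta^\oplus(k)\le t$, and use the notation of (2) and Section 3.1. Since $\alpha(k)\le2^{t+1}+1$, we may assume that $t$ is large. Our plan is to divide the summands of (2) into $O(t/\log t)$ classes, each costing $O(t)$ sets. Put

$$g=\lfloor\tfrac14\log t\rfloor,\qquad L=\lceil t^{3/2}\rceil.$$

Call $J$ *deep* if $|J|\ge2$ and $w(J)>L$. Let $k_0$ be the contribution to (2) of the sets that are not deep. The summands of depth at most $L$ add up to a multiple of $2^{\max(D-L,0)}$ of absolute value at most $2^{D+t+1}$. There are at most $t+1$ singletons. Hence

$$\|k_0\|=O(t^{3/2}).$$

For $i\in\{0,g,2g,\dots\}$ with $i<p$, let *class $i$* consist of the deep sets $J$ with

$$\sigma_i<(g+1)\,w(J)\le\sigma_{i+g}.$$

These classes partition the deep sets. Let $M\le t/g+1$ be the number of nonempty classes, and let $m_i$ be the contribution of class $i$ to (2).

We claim that the depths in class $i$ are covered by $4^g+1$ intervals of length $\sigma_i$. One interval covers the depths at most $\sigma_i$, so suppose $w(J)>\sigma_i$. By Lemma 3.1(b), $J$ is not $i$-connected. It is $(i+g)$-connected, since otherwise $w(J)\ge a_{i+g+1}$ and

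$$(g+1)\,w(J)>\sigma_i+g\,a_{i+g+1}\ge\sigma_{i+g}.$$

The claim now follows from parts (a) and (c) of Lemma 3.1.

Fix a nonempty class $i$, and put $\theta=\max\{L,\ \sigma_i/(g+1)\}$. All its depths exceed $\theta$. Subdividing the intervals of the claim, we cover these depths by

$$r=O(4^gg\log t)=O(\sqrt t\log^2t)$$

disjoint intervals of length at most $\theta/\log t$. The summands belonging to one interval add up to $2^ex$, where

$$0\le e\le D-\theta,\qquad|x|\le2^{\theta/\log t+t+1},\qquad\|x\|\le2^{t+1}.$$

By Observation 2.1, $m_i$ is a $(2r,\,2^{t+1},\,W,\,\lfloor D-\theta\rfloor)$-sum with $W=\theta/\log t+O(t)$.

Since $\theta\ge t^{3/2}$ and $t$ is large, $C_0(W+2r)+2t\le\theta$. So Lemma 4.6 applies with $N=D-2t$. It gives $|m_i|<2^N$ and

$$\alpha(2^N+m_i)=O(t+\sqrt t\log^7t)=O(t).$$

Summing over the nonempty classes, write

$$k=(k_0-M2^N)+\sum_i(2^N+m_i).$$

The first bracket is at least $k-M2^{N+1}$, which is positive because $k\ge2^{D-t}$. Its weight is $O(t^{3/2})$. By (1),

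$$\alpha(k)=O(t^{3/2})+M\cdot O(t)=O(t^2/\log t).\qquad∎$$

### 4.4 Proof of Theorem 1.5

The lower bound is Lemma 3.2. For the upper bound, use the expansion in Definition 1.4 and fix a large absolute constant $j_0$.

For each scale $j\ge j_0$ that occurs, let $m_j$ be the sum of the summands with $2^j\le n-e_i<2^{j+1}$. Cut this range into at most $8C_0$ intervals of $W=\lceil2^j/(8C_0)\rceil$ integers, and separate the positive summands from the negative ones. This shows that $m_j$ is a $(16C_0,\ 2\,bl(k),\ W,\ n-2^j)$-sum.

If $j_0$ is large enough, Lemma 4.6 applies with $N_j=n-2^{j-1}$. Hence $|m_j|<2^{N_j}$ and

$$\alpha(2^{N_j}+m_j)=O(\log(2\,bl(k))).$$

The remainder $k-\sum_j(2^{N_j}+m_j)$ is at least $2^{n-1}-\sum_j2^{N_j+1}$, which is positive. It consists of the summands with $n-e_i<2^{j_0}$ and the numbers $-2^{N_j}$, so its weight is at most $2^{j_0}+s(k)$. There are at most $s(k)$ values of $j$, and (1) gives $\alpha(k)=O(s(k)\log(2\,bl(k)))$. ∎

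### 4.5 Proof of Lemma 4.5

We record the position of each one in $m$ by its quotient and remainder modulo $\delta=\lceil W/b\rceil$. Put

$$d'=\lceil\log b\rceil,\qquad d''=\lceil\log\min\{b,\delta\}\rceil,\qquad d=d'+d''.$$

Then $d=O(\log b)$. Since $b\delta\le2W$, we have

$$2^{d'}\delta\le4W,\qquad2^{d''}\delta\le4W,\qquad2^d\le8W.\tag{4}$$

Write $x\in\{0,1\}^d$ as $(x',x'')$, with parts of lengths $d'$ and $d''$. We identify $x'$ with the integer $\sum_{l\le d'}x_l2^{l-1}$.

**The family.** We first build a family $\mathcal S=(S_i)_{i\in I}$ indexed by $I=[d]\times\{0,1\}$. Put $J_x=\{(l,x_l):l\in[d]\}$. The *type* of an element is the set of indices $i$ for which it belongs to $S_i$. The ground set $Z_0$ has four kinds of element.

- *Quotient elements.* For $l\in[d']$, a set $P_l$ of elements of type $I\setminus\{(l,0)\}$. Its size is $\delta2^{l-1}$, rounded up to a multiple of $\lceil W/d\rceil$.
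- *Remainder elements.* For $z\in\{0,1\}^{d''}$, a set $R_z$ of $\delta$ elements of type $([d']\times\{0,1\})\cup\{(d'+l,z_l):l\in[d'']\}$.
- *Digit elements.* For $x\in\{0,1\}^d$, one element $v_x$ of type $J_x$.
- *Filter elements.* For $B\subseteq[d]$, one element $f_B$ of type $B\times\{0,1\}$.

By (4), $|Z_0|=O(W)$. Let $h=|\mathbf{ID}(\mathcal S)|$. Let $h_2$ be the size of the ideal obtained when every element is replaced by two copies of the same type.

**Observation 4.7.** *Both $h$ and $h_2$ have weight $O(d^5)$.*

*Proof.* The number of quotient elements in $S_J$ is a multiple of $\lceil W/d\rceil$ and is at most $5d\lceil W/d\rceil$. The number of remainder elements is $0$ or $\delta2^i$ with $i\le d$. The numbers of digit and filter elements are each $0$ or $2^i$ with $i\le d$. So $|S_J|$ takes $O(d^4)$ values.

Collect equal exponents in $h=\sum_{J\ne\emptyset}(-1)^{|J|+1}2^{|S_J|}$. Each coefficient has absolute value less than $4^d$, and so has weight at most $2d$. The same argument applies to $h_2$, whose exponents are doubled. ∎

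For $A\subseteq Z_0$, put

$$\tau(A)=|\mathbf{ID}(\mathcal S)\cap2^A|=\sum_{\emptyset\ne J\subseteq I}(-1)^{|J|+1}2^{|S_J\cap A|}.$$

**Observation 4.8.** *For every $(b,W)$-word $m$ and either sign, there are $A_1,\dots,A_4\subseteq Z_0$ with*

$$\pm m=\tau(A_1)+\tau(A_2)-\tau(A_3)-\tau(A_4).$$

*Proof.* The positions of the ones in $m$ have at most $\min\{b,\delta\}\le2^{d''}$ distinct remainders modulo $\delta$. Their quotients are less than $b\le2^{d'}$. We can therefore choose integers $\rho_z\in[0,\delta)$ and a set $\Lambda\subseteq\{0,1\}^d$ with

$$m=\sum_{x\in\Lambda}2^{\delta x'+\rho_{x''}}.$$

Let $A$ consist of $\delta2^{l-1}$ elements from each $P_l$ and $\rho_z$ elements from each $R_z$. Then $|S_{J_x}\cap A|=\delta x'+\rho_{x''}$ for every $x$. Put $T=\{v_x:x\in\Lambda\}$. Let $Q_0$ and $Q_1$ consist of the elements $f_B$ with $d-|B|$ even and odd, respectively. We have

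$$\begin{aligned}&\tau(A\cup T\cup Q_0)-\tau(A\cup T\cup Q_1)-\tau(A\cup Q_0)+\tau(A\cup Q_1)\\&\quad=\sum_{J\ne\emptyset}(-1)^{|J|+1}\,2^{|S_J\cap A|}\,\big(2^{|S_J\cap T|}-1\big)\big(2^{|S_J\cap Q_0|}-2^{|S_J\cap Q_1|}\big).\end{aligned}$$

If $J$ misses some pair $\{l\}\times\{0,1\}$, then $S_J$ contains equally many elements of $Q_0$ and $Q_1$, and the last factor vanishes. If $J$ meets every pair, the only filter element in $S_J$ is $f_{[d]}$, and the last factor is $1$. The middle factor vanishes unless $J\subseteq J_x$ for some $x\in\Lambda$.

Only the sets $J=J_x$ with $x\in\Lambda$ survive, and for them the middle factor is $1$. The sum is therefore $(-1)^{d+1}m$. Exchanging $Q_0$ and $Q_1$ gives the other sign. ∎

**Obtaining both signs.** Let $Z=Z_0\times\{0,1\}$. Let $\mathcal U$ consist of the $2d$ sets $S_i\times\{0,1\}$ together with $Z_0\times\{1\}$. Then

$$|\mathbf{ID}(\mathcal U)|=h_2+2^{|Z_0|}-h,$$

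so Observation 4.7 gives (a).

For $A\subseteq Z_0$, the set $Y=A\times\{0\}$ satisfies

$$\nu_{\mathcal U}(Y)=2^{|A|}-\tau(A).\tag{5}$$

Next take $Y=(A\times\{1\})\cup((Z_0\setminus A)\times\{0\})$, and identify it with $Z_0$. The members of $\mathcal U$ meet $Y$ in the sets $S_i$ and $A$. Hence

$$\nu_{\mathcal U}(Y)=2^{|Z_0|}-h-2^{|A|}+\tau(A).\tag{6}$$

In Observation 4.8, use (6) for $A_1,A_2$ and (5) for $A_3,A_4$. The four values add up to $\pm m-2h$ plus six signed powers of two. Together with Observation 4.7, this proves (b). ∎

## 5 Conclusion and Open Problems

A count attained with $t$ terms or clauses and free XOR constraints is attained by a monotone DNF with $O(t^2/\log t)$ terms, and this order cannot be improved. Theorems 1.2 and 1.3 also give $\alpha(k)=O((\log\log k)^2/\log\log\log k)$ for all large $k$. These results count terms and clauses only, and do not by themselves bound the running time of a model counter.

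Our separation relies on XOR constraints, and we do not know how much negations save on their own. Is $\alpha(k)=O(\beta(k))$? For almost all $k$, the ratio $\beta^\oplus(k)/\log\log k$ lies between $1-o(1)$ and $4+o(1)$, and its true value remains open. It would also be interesting to know whether a CNF with $t$ clauses can always be replaced by a monotone CNF with polynomially many clauses in $t$ and the same number of solutions.
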